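# On the Worst-Case Dynamics of Selfish Robust Network Creation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Adversary Network Creation Game of Chauhan, Lenzner, Melnichenko and Münn, $n$ selfish agents buy edges at price $\alpha$ and minimize their expected distances after a random edge fails. An instance with ten agents was known in which improving moves cycle forever. We show that even when the dynamics converge, they can need a super-exponential number of moves.

For all large $n$ and all $\alpha\ge 33n$ we construct a 2-edge-connected network with fewer than $2n$ edges from which an equilibrium is reached only after $n^{\Omega(n)}$ moves. In every step exactly one improving move exists. For $\alpha\ge n^2$ and such initial networks, this is optimal up to the constant in the exponent. Without the adversary, $\mathcal O(n^3)$ moves suffice at these prices.

The bound rests on a simulation theorem, which also shows that the dynamics are universal. Every finite game without ties occurs as a closed part of them if $n\ge C$ and $\alpha\ge Cn^{5/6}$, where $C$ depends on the game. Moreover, for every fixed $\varepsilon>0$ it is PSPACE-hard to decide whether an equilibrium can be reached when $\alpha\ge n^{5/6+\varepsilon}$.

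## 1 Introduction

Networks like the Internet are shaped by many independent participants, who pay for their own links and want short routes that survive a failure. Game-theoretic models describe the outcome by a Nash equilibrium. This description is convincing if the participants can find an equilibrium by repeatedly improving their own connections.

In the classical model this is easy when edges are expensive: the agents drop edges until a tree remains, and the tree quickly stabilizes. Agents who fear the failure of an edge cannot retreat to a tree. We show that this changes the dynamics completely, even though only one edge fails and the networks stay sparse.

### 1.1 Related Work

The Network Creation Game (NCG) is due to Fabrikant et al. [7]. Most work on it concerns the quality of equilibria; see Alimi et al. [2] for a recent non-constant lower bound on its Price of Anarchy. Chauhan et al. [6] combined the NCG with Kliemann's random edge-deletion adversary [10], which gives the Adversary NCG (Adv-NCG).

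Regarding dynamics, Lenzner [13] showed that improving swaps on trees decrease the sum of all distances. Consequently, in the NCG with $\alpha\ge n^2$, an equilibrium can be reached from every connected network in $\mathcal O(n^3)$ moves: delete edges down to a tree, and then swap. Kawald and Lenzner [9] showed that the dynamics can cycle on networks which are not trees, and that on restricted host graphs an equilibrium may be unreachable.

The closest result to ours is by Chauhan et al. [6]. They show that the Adv-NCG is not weakly acyclic, using a computer-checked cycle of six moves for $n=10$ and $\alpha=10.3$. They also observe that the swap version is not a potential game. We know of no published super-polynomial lower bound on the convergence time of the NCG or the Adv-NCG.

Exponential convergence times are known for congestion games [1]. PSPACE-hardness of questions about dynamics is known for graphical games [8] and several other succinct classes [14]. Those constructions can tailor the payoffs or strategy sets of individual players. In the Adv-NCG all agents have the same cost function and may connect to anybody, so everything has to be encoded in the initial network.

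We use three ideas from earlier work. Chauhan et al. remark that gadgets can keep agents from deleting or swapping edges. The connection between stability and graphs in which almost all distances are equal comes from [3, 4]; see also [12]. Finally, we use the reversible simulation of Lange, McKenzie and Tapp [11], which builds on Sipser [15], with machines in the normal form used in [5].

### 1.2 Model and Notation

Each of $n$ agents $u$ chooses a multi-set $S_u$ of other agents and owns one edge to each element. The resulting undirected multi-graph $G=(V,E)$, together with the ownership information, is a *network*. With $\delta_G(u)=\sum_{v}d_G(u,v)$, the cost of $u$ is
$$cost_u(G,\alpha)=\alpha|S_u|+dist_G(u),\qquad dist_G(u)=\frac1{|E|}\sum_{e\in E}\delta_{G-e}(u).$$
It is finite exactly if $G$ is 2-edge-connected. We call a network *sparse* if it is 2-edge-connected and has fewer than $2n$ edges. All minimally 2-edge-connected networks are sparse.

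An *improving move* is any change of one agent's strategy which strictly lowers its cost. A *Nash equilibrium* (NE) admits no improving move. In the *swap version*, moves must preserve $|S_u|$, so $\alpha$ is irrelevant.

The *improvement graph* of a game has the strategy profiles as vertices and the improving moves as arcs. A set of profiles is *closed* if no arc leaves it. A game is *weakly acyclic* if an NE is reachable from every profile. A move is *forced* if it is the only improving move available to any agent. Forced moves are best responses, and no order of activation or tie-breaking rule can avoid them.

### 1.3 Our Contribution

We prove the following for the Adv-NCG.

- **Convergence time.** For large $n$ and $\alpha\ge33n$, the only route from a sparse network to an NE can consist of $n^{\Omega(n)}$ forced moves. There are also forced cycles of this length. For $\alpha\ge n^2$, at most $n^{4n}$ networks are reachable from any sparse network, so the bound is tight up to the constant in the exponent (Theorem 3).
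- **Universality.** The improvement graph of any finite game without ties is a closed part of that of the Adv-NCG if $n\ge C$ and $\alpha\ge Cn^{5/6}$, with $C$ depending on the game (Theorem 2). In particular, the Adv-NCG is not weakly acyclic in a range of this form.
- **Hardness.** For fixed $\varepsilon>0$, deciding whether an NE can be reached from a 2-edge-connected network is PSPACE-hard for $\alpha\ge n^{5/6+\varepsilon}$ and PSPACE-complete for $\alpha\ge n^2$ (Theorem 4).

All three results also hold for the swap version, where the conditions on $\alpha$ disappear. No proof relies on computer search.

A simulation with a private gadget for every bit can give only $2^{\mathcal O(n)}$ states. To reach $n^{\Omega(n)}$, we let each of $\Theta(n)$ agents store $\Theta(\log n)$ bits in the endpoint of a single edge. All these agents read their payoffs from one shared part of the network.

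## 2 Simulating Games by Networks

A *typed game* has $r\ge2$ types, a strategy set $[K]=\{1,\dots,K\}$ with $K\ge2$, and a graph on $N$ players. Every player has a type, exactly one neighbor of each other type, and no neighbor of its own type. Thus, in a profile $s$, a player and its neighbors show one strategy per type. This vector $a\in[K]^r$ is the player's *view*. A player of type $\tau$ with view $a$ has utility $U_\tau(a)$, a non-negative integer.

We will use complete graphs, which give normal-form games, and rings with three types. A profile is *tie-free* if every unilateral deviation changes the utility of the deviating player.

We partition the players into $k$ *groups*, each consisting of at most $g$ players of one type, and set
$$\Lambda=\max_{\tau,\,a_{-\tau}}\sum_{j\in[K]}U_\tau(j,a_{-\tau}),\qquad L=r^2K^r+k,\qquad S=(\Lambda+1)L(L^3+rN).$$

**Theorem 1.** *There is an absolute constant $c$ with the following property. Consider a typed game, and let $n$ and $\alpha$ satisfy one of the conditions*

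- *(a) $n\ge c(\Lambda+1)L(L^3+rg)$ and $\alpha\ge33n$,*
- *(b) $n\ge(cS)^6$ and $\alpha\ge cSn^{5/6}$.*

*Then there is an injective map $s\mapsto G(s)$ from profiles to sparse networks on $n$ nodes, computable in time polynomial in $n$. If $s$ is tie-free, then the improving moves in $G(s)$ are exactly the moves to $G(s')$ for the improving moves $s\to s'$ of the typed game. In the swap version the same holds without the conditions on $\alpha$.*

We start by showing that in networks of small diameter the adversary has little effect on distances. Its role in our construction is to make edges indispensable.

**Lemma 1.** *If $G$ is 2-edge-connected and has diameter at most $D$, then $\delta_G(u)\le dist_G(u)\le\delta_G(u)+4D^2$ for every agent $u$.*

*Proof.* The first inequality is clear. Fix a breadth-first search tree rooted at $u$. The distance to a node $v$ can grow only if one of the at most $D$ edges on its tree path fails. In that case another edge joins the two parts of the tree, so the distance is at most $D+1+2D\le4D$. Summing over all $v$ and using $|E|\ge n$ proves the claim. ∎

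### 2.1 The Construction

**Utilities as coverage.** We introduce three kinds of weighted *items*:

- a *table item* $(\tau,a)$ of weight $U_\tau(a)$ for each type $\tau$ and each $a\in[K]^r$,
- a *name item* of weight $\Lambda+1$ for each group,
- a *balancing item* $e_{\sigma,j}$ for each type $\sigma$ and each $j\in[K]$.

For each group $\gamma$ and each $j\in[K]$ there is a *port* $z=z_{\gamma,j}$. If $\gamma$ has type $\sigma$, then $z$ *blocks* and *claims*, respectively, the disjoint sets
$$B(z)=\{(\tau,a):\tau\ne\sigma,\ a_\sigma\ne j\}\cup\{e_{\sigma,j}\},$$
$$C(z)=\{(\sigma,a):a_\sigma=j\}\cup\{\text{name of }\gamma\}.$$
Let $P\le rK^{r-1}\Lambda$ be the total weight of the table items. We choose the weights of the balancing items so that every set $B(z)$ has weight exactly $P$. There are at most $L$ items, and their total weight is at most $2(\Lambda+1)L$.

For a group $\gamma$ of type $\tau$, let $F(\gamma)$ consist of all items except the name of $\gamma$ and the table items of type $\tau$.

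In a profile $s$, a player $y$ of group $\gamma$ *uses* the port $z_y=z_{\gamma,s_y}$. Fix a player $x$ of group $\gamma$ and type $\tau$ with view $a$. Call an item *open* if it lies neither in $F(\gamma)$ nor in $B(z_y)$ for a neighbor $y$ of $x$. Let $\varphi(z)$ be the weight of the open items in $B(z)\cup C(z)$.

**Lemma 2.** *We have $\varphi(z_{\gamma,j})=\Lambda+1+U_\tau(j,a_{-\tau})$. Every port $z$ of another group has $\varphi(z)\le\Lambda$.*

*Proof.* A table item of type $\tau$ is blocked by the port of a neighbor exactly if it disagrees with that neighbor's strategy. Hence the open items are the name of $\gamma$ and the $K$ items $(\tau,(j,a_{-\tau}))$ with $j\in[K]$. The port $z_{\gamma,j}$ covers the name and exactly the $j$-th of these table items. A port of another group misses the name, and the open table items weigh at most $\Lambda$ together. ∎

**The network.** The *main nodes* are the ports, the items, a *hub* $o$, three *anchors* $h_1,h_2,h_3$, a node $f_\gamma$ for each group $\gamma$, and a *base* $b_x$ for each player $x$. A *link of length $\ell$* is a path with $\ell-1$ new inner nodes. We insert the following links.

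| Length | Endpoints |
|---|---|
| 2 | $b_x,b_y$ for neighbors $x,y$; $\ b_x,o$; $\ b_x,f_\gamma$ for $x\in\gamma$; $\ f_\gamma,o$ |
| 2 | $b_x,z_x$, where the inner node is the player $x$ itself |
| 4 | $z,h_i$ for all ports and anchors; $\ z,t$ for $t\in B(z)$ |
| 6 | $f_\gamma,t$ for $t\in F(\gamma)$ |
| 8 | $z,t$ for $t\in C(z)$; $\ o,t$ for all items $t$ |

A *leaf* is a new node attached by a double edge. An item of weight $\omega$ gets $\omega W$ leaves, and each anchor gets $M$ leaves, where $W$ and $M$ are chosen below. The hub gets up to two leaves so that the number of nodes is exactly $n$.

Main nodes and inner nodes at even positions of their links are called *even*. All other nodes, including players and leaves, are *odd*. Every edge joins an even node to an odd node, and every odd node has degree 2.

Each player owns the edge to its port. Every other edge is owned by its even endpoint. This defines $G(s)$. Agents other than the players are called *passive*.

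**Parameters.** The *player part* consists of the bases and their neighbors in $G(s)$. Each base has $r+2$ neighbors. The *control part* consists of all remaining nodes except the leaves of items and anchors. It has at most $n_c=\mathcal O(L^3)$ nodes, since there are at most $L^2$ ports and $L$ items. Put
$$D=32,\qquad W=D\big(n_c+(r+3)g\big)+4D^2 .$$
Let $n'$ be the number of nodes which are not anchor leaves. As $N\le kg$, we have $n'=\mathcal O((\Lambda+1)L(L^3+rg))$. The anchors receive the remaining $n-n'$ nodes as leaves. For large enough $c$, condition (a) therefore gives
$$M>Dn'+4D^2. \tag{1}$$

### 2.2 Analysis of Improving Moves

**Lemma 3.** *The network $G(s)$ is sparse and has diameter at most $D$. If one player moves its edge to any other node, the network remains 2-edge-connected with diameter at most $D$. A passive agent has finite cost only if it keeps all edges that it owns.*

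*Proof.* Each edge is incident to an odd node, so there are fewer than $2n$ edges.

Remove all players. Every base, group node, port and item still lies on a cycle through the hub. These cycles have the form $o,b_x,f_\gamma$ or $o,t,z,t'$ with $t\in B(z)$ and $t'\in C(z)$. Each anchor is linked to at least two ports. Hence the network without the players is 2-edge-connected. Adding the players, each with two edges, preserves this.

Even if one player is removed, the hub reaches the anchors in 8 steps through the port of another player. So it reaches all main nodes within 12 steps and all nodes within 16 steps. This gives the diameter bound.

Finally, every edge owned by a passive agent leads to a node of degree 2. Any strategy which omits such an edge leaves that node with degree at most 1. ∎

**Lemma 4.** *Let a player $x$ choose a new endpoint for its edge in $G(s)$. Every port gives $x$ strictly lower cost than every node which is not a port. A port $z$ gives strictly lower cost than a port $z'$ if $\varphi(z)>\varphi(z')$.*

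*Proof.* Let $d$ denote distance in $G(s)-x$, and let $b=b_x$. If $x$ chooses the node $v$, then its distance sum is $n-1+\Delta(v)$, where
$$\Delta(v)=\sum_{u\ne x}\min\{d(b,u),d(v,u)\}.$$
By Lemmas 1 and 3, a difference of more than $4D^2$ in $\Delta$ decides which choice is cheaper.

Distances between main nodes are even. The table of links gives two facts.

- The main nodes at distance 2 from $b$ are $o$, the node $f_\gamma$ of $x$'s group, and the bases of $x$'s neighbors. All other bases and group nodes are at distance 4. The ports $z_y$ of the neighbors are at distance 4, and all other ports are at distance at least 6.
- The main nodes at distance 2 from a port $z$ are the bases of the players $y\neq x$ using $z$. All other ports are at distance at least 6 from $z$.

We now split $\Delta(v)$ into four contributions.

*Anchor leaves.* We have $d(b,h_i)=8$. Put $A(v)=\sum_{i}\min\{8,d(v,h_i)\}$. There are four cases.

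- If $v$ is a port, then $A(v)=12$.
- If $v$ is $j\in\{1,2,3,4\}$ steps from a port along a link to an anchor, then $A(v)=(4-j)+2(4+j)\ge13$.
- If $v$ is an anchor leaf, then $A(v)=17$.
- Any other node is at distance at least 5 from every anchor, so $A(v)\ge15$.

The anchor leaves contribute $M(A(v)+3)$ to $\Delta(v)$, minus 2 if $v$ is one of them. This is $15M$ for ports and at least $16M$ otherwise. All other nodes together contribute between $0$ and $Dn'$. So (1) proves the first claim. From now on, $v=z$ is a port.

*Item leaves.* An item $t$ is linked only to the hub, to group nodes and to ports. The two facts therefore give
$$d(b,t)=\begin{cases}10&\text{if $t$ is open,}\\ 8&\text{otherwise,}\end{cases}\qquad d(z,t)\ \begin{cases}=4&\text{if }t\in B(z),\\ =8&\text{if }t\in C(z),\\ \ge10&\text{otherwise.}\end{cases}$$
Thus, compared with $d(b,t)$, the port saves 4 on each item of $B(z)$. It saves another 2 on each open item of $B(z)\cup C(z)$, and nothing else. The total saving on item leaves is $W(4P+2\varphi(z))$.

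*Player part.* Bases are within distance 4 of $b$, and their neighbors are within distance 5. So a node of this part can be closer to $z$ than to $b$ only if it equals or is adjacent to the base of a player using $z$. There are at most $(r+3)g$ such nodes. The saving lies between $0$ and $D(r+3)g$.

*Control part.* Its contribution lies between $0$ and $Dn_c$.

The values of $\varphi$ are integers. Hence $\varphi(z)>\varphi(z')$ implies
$$\Delta(z')-\Delta(z)\ge2W-D\big(n_c+(r+3)g\big)>4D^2. \qquad ∎$$

*Proof of Theorem 1 under (a).* By (1) we have $n>4D^2$. So every agent has $dist_{G(s)}(u)\le Dn+4D^2<33n\le\alpha$, and no improving move increases the number of owned edges. In the swap version this holds by definition.

By Lemma 3, passive agents have no improving move. A player who owns no edge has degree 1 and infinite cost. Hence every improving move relocates the single edge of a player.

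By Lemmas 2 and 4, the new endpoint must be a port of the player's own group. Since $s$ is tie-free, the same lemmas show that such a move is improving exactly if it raises the utility in the typed game. ∎

### 2.3 Sublinear Edge Prices

For smaller $\alpha$ we have to make additional edges unattractive. We do so by placing the network inside a larger one in which almost all distances are essentially equal.

*Proof of Theorem 1 under (b).* Call the nodes of the construction above *old*. Let $\nu=\mathcal O(L^3+rN)$ be the number of old even nodes, and let $p\ge\nu$ be an integer chosen below.

The *padding* has the points of $[p]^5$ as even nodes. Two points which differ in exactly one coordinate are joined by a link of length 2, whose edges are owned by the two points. We identify the old even nodes with the diagonal points $(i,i,i,i,i)$, $1\le i\le\nu$.

Lemma 3 remains true, since the padding is 2-edge-connected and lies within distance 11 of the hub. Diagonal points are at distance 10 from each other in the padding. So distances below 10 between old nodes are unchanged, and the others remain at least 10. Hence all distance statements about old nodes in the proof of Lemma 4 remain true.

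*Generic nodes.* The *ends* of an odd node are its neighbors, and an even node is its own end. Two nodes are *far* if each end of one differs in all five coordinates from each end of the other. A node is *generic* if it is far from all old even nodes, and hence from all old nodes.

For any node $v$, only $\mathcal O(p^5)$ padding nodes are not far from $v$. In particular, only $\mathcal O(\nu p^5)$ padding nodes are not generic.

Let $\chi(v)=1$ for odd nodes and $\chi(v)=0$ for even nodes. Then
$$d(v,w)\le10+\chi(v)+\chi(w),\quad\text{with equality if $w$ is generic and far from $v$.} \tag{2}$$
The upper bound uses a path in the padding. For the lower bound, consider a path from an end of $v$ to an end of $w$. It either stays in the padding or finishes with a padding segment that starts at an old even node. In both cases it changes five coordinates.

*Parameters.* We add the non-generic padding nodes to the control part and define $W$ as before. Then $W=\mathcal O(\nu p^5)$. Let $n'$ now count the nodes which are neither generic nor anchor leaves, so $n'=\mathcal O(Sp^5)$.

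The padding has $\pi(p)=p^5+\frac52p^5(p-1)\ge p^6$ nodes. For a large constant $c_1$, let $p$ be maximal with $\pi(p)+c_1Sp^5\le n$. If $c$ is large enough, condition (b) ensures $p\ge\nu$. The remaining nodes again become anchor leaves. Then $M$ exceeds $Dn'+4D^2$ by any required constant multiple of $p^5$. By maximality of $p$, the whole network has only $\mathcal O(Sp^5)$ non-generic nodes.

*Lemma 4 remains true.* By (2), the generic nodes contribute the same amount to $\Delta(v)$ for all old nodes $v$. For a new node $v$, their contribution is smaller by at most $\mathcal O(p^5)$, which the slack in $M$ absorbs.

It remains to check that $A(v)\ge13$ for new nodes $v$. If $v$ is at distance at least 5 from all old even nodes, then $A(v)\ge15$. Otherwise, within the padding, $v$ is at distance between 1 and 4 from one such node $u$, and at distance at least 6 from all others. Then
$$d(v,h_i)\ge\min\{6,\,1+d(u,h_i)\}.$$
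Up to order, the distances from $u$ to the anchors are $(0,8,8)$, or $(2,6,6)$, or all at least 4. Each case gives $A(v)\ge13$.

*Buying more edges.* Suppose that an agent $u$ increases its number of edges by $\ell\ge1$ and has finite cost afterwards. By Lemma 3, at most $\ell+1$ of its edges are new. Let $w$ be generic and far from all nodes to which the new edges lead. By (2), a path from $u$ to $w$ which starts with a new edge has length at least $11+\chi(w)$. This is at least the old distance.

So $u$ gets closer to only $\mathcal O(Sp^5+\ell p^5)$ nodes, and to each by at most $D$. By Lemma 1, its expected distance cost drops by $\mathcal O(\ell Sp^5)$. Since $p^5\le n^{5/6}$, this is less than $\ell\alpha$ for large enough $c$. The proof now finishes as under (a). ∎

## 3 Game Dynamics

We apply Theorem 1 first to normal-form games and then to games on a ring which carry out computations.

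### 3.1 Universality

A finite game is *without ties* if no player is indifferent between two of its strategies when the strategies of the others are fixed.

**Theorem 2.** *For every finite game $\Gamma$ without ties and with at least two players, there is a constant $C$ such that the following holds. For all $n\ge C$ and $\alpha\ge Cn^{5/6}$, the Adv-NCG has a closed set of sparse networks on which its improvement graph is isomorphic to that of $\Gamma$. The same holds for the swap version for all $n\ge C$.*

*Proof.* Give each player its own type and group, and use the complete graph. Replace each payoff by its rank $1,2,\dots$ among the player's options against the given strategies of the others. Pad all strategy sets to a common size $K\ge2$, and let all utilities be 0 in profiles which contain a dummy strategy. The original profiles are tie-free, form a closed set, and have the same improving moves as in $\Gamma$. Now apply Theorem 1(b). ∎

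Taking Matching Pennies for $\Gamma$ gives a forced cycle of four moves.

**Corollary 1.** *There is a constant $C$ such that the Adv-NCG is not weakly acyclic for any $n\ge C$ and $\alpha\ge Cn^{5/6}$. Its swap version is not weakly acyclic for any $n\ge C$.*

### 3.2 Convergence Time

A *machine* has a finite set $Q$ of states, an alphabet $\Sigma$, a direction $\mathrm{dir}(q)\in\{+1,-1\}$ for each state, and a partial map $\mu:Q\times\Sigma\to Q\times\Sigma$. It works on a cyclic tape of $N$ cells.

Suppose that it reads $c$ in state $q$. If $\mu(q,c)=(q',c')$, it writes $c'$, enters state $q'$ and moves by $\mathrm{dir}(q')$. If $\mu(q,c)$ is undefined, it halts. The machine is *reversible* if $\mu$ is injective.

**Lemma 5.** *For every reversible machine and every $N\ge6$ divisible by 3, there is a typed game on a ring of $N$ players with $r=3$, $K=|\Sigma|^2(1+2|Q|)^2$ and $\Lambda\le3$. Configurations of the machine are represented injectively by profiles, such that:*

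- *each step of the machine corresponds to five or six forced moves,*
- *halting configurations correspond to equilibria,*
- *all profiles that occur are tie-free.*

*Proof.* We use three kinds of letters. These are the *plain* letters $c\in\Sigma$, the letters $\langle q,c\rangle$ for a head arriving at a cell, and the letters $[q,c]$ for a head leaving a cell.

The players sit between consecutive cells, with types assigned cyclically. A strategy is a pair of letters, which we regard as the player's copies of the cells to its left and right. A player *faces* the pair formed by the right letter of its left neighbor and the left letter of its right neighbor.

The *target* of a player is the pair it faces, with the following exceptions. For $\mathrm{dir}(q)=+1$ and plain $b,c$,
$$([q,b],c)\mapsto([q,b],\langle q,c\rangle),\qquad ([q,b],\langle q,c\rangle)\mapsto(b,\langle q,c\rangle),\qquad (b,\langle q,c\rangle)\mapsto(b,[\mu(q,c)]).$$
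The last rule applies only if $\mu(q,c)$ is defined. For $\mathrm{dir}(q)=-1$ we use the mirror images of these rules.

Consider the following profiles for $\mathrm{dir}(q)=+1$, and their mirror images for $\mathrm{dir}(q)=-1$. The table shows three consecutive players $x^-,x,x^+$. All other players hold plain letters which agree with the copies of their neighbors. Rows 5 and 6 require $\mu(q,c)=(q',c')$, and row 6 also requires $\mathrm{dir}(q')=-1$.

| Row | $x^-$ | $x$ | $x^+$ | Mover | Pattern |
|---|---|---|---|---|---|
| 1 | $(a,[q,b])$ | $([q,b],\langle q,c\rangle)$ | $(c,d)$ | $x^+$ | OI·PP |
| 2 | $(a,[q,b])$ | $([q,b],\langle q,c\rangle)$ | $(\langle q,c\rangle,d)$ | $x$ | PO·IP |
| 3 | $(a,[q,b])$ | $(b,\langle q,c\rangle)$ | $(\langle q,c\rangle,d)$ | $x^-$ | PP·PI |
| 4 | $(a,b)$ | $(b,\langle q,c\rangle)$ | $(\langle q,c\rangle,d)$ | $x$ | PP·IP |
| 5 | $(a,b)$ | $(b,[q',c'])$ | $(\langle q,c\rangle,d)$ | $x^+$ | PO·PP |
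| 6 | $(a,b)$ | $(b,[q',c'])$ | $([q',c'],d)$ | $x$ | PP·OP |

In each row, the listed mover is the only player who does not play its target. The exception is row 4 with $\mu(q,c)$ undefined, where everybody plays the target.

Switching the mover to its target leads from each of rows 1 to 4 to the next row. If $\mathrm{dir}(q')=+1$, row 5 leads to row 1 for state $q'$, shifted one position to the right. Otherwise it leads to row 6, and then to the mirror image of row 1 for state $q'$.

We represent a configuration in which the machine reads $c$ in state $q$ by row 4 or its mirror image. Then five or six switches perform one step of the machine.

It remains to make these switches the only improving moves. We claim that the mover's *current* strategy is determined by the strategies of its two neighbors. The last column records the kinds of their four letters, with P for plain, I for $\langle\cdot\rangle$ and O for $[\cdot]$. Mirroring a row reverses its pattern.

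The twelve patterns are distinct, except that row 5 matches the mirrored row 6, and row 6 matches the mirrored row 5. In these cases a neighbor shows $[q',c']$. By reversibility this determines $(q,c)$, and $\mathrm{dir}(q)$ tells whether the row is mirrored. Once the row is known, the mover's letters can be read off from its neighbors, using $\mu^{-1}$ in row 5. This proves the claim.

Call the strategy determined in this way the *fallback*. It is undefined if the neighbors match no mover in the table. Give a player utility 2 for its target, utility 1 for its fallback if that is a different strategy, and utility 0 otherwise. This depends only on the view, and $\Lambda\le3$.

In each row, a player at its target loses by every deviation. The mover has utility 1, gains by switching to its target, and loses by every other deviation. ∎

**Theorem 3.** *Let $n$ be sufficiently large.*

1. *For every $\alpha\ge33n$ there is a sparse network from which an NE is reached after $n^{\Omega(n)}$ moves, all of them forced. There is also a cycle of forced moves through $n^{\Omega(n)}$ distinct sparse networks.*
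2. *For fixed $0<\varepsilon\le1/6$ and every $\alpha\ge n^{5/6+\varepsilon}$, the same holds with $2^{\Omega(n^\varepsilon)}$ in place of $n^{\Omega(n)}$.*
3. *For $\alpha\ge n^2$, at most $n^{4n}$ networks are reachable from any sparse network. So if an NE is reachable, it is reachable within $n^{4n}$ moves.*

*Statements 1 and 3 also hold for the swap version.*

*Proof.* We use a counter in base $\beta\ge2$. It has alphabet $\{\#,0,\dots,\beta-1\}$, a state $\mathsf{inc}$ with direction $+1$, and a state $\mathsf{ret}$ with direction $-1$. Its transitions are
$$(\mathsf{inc},\beta-1)\mapsto(\mathsf{inc},0),\qquad(\mathsf{inc},i)\mapsto(\mathsf{ret},i+1)\quad\text{for }0\le i<\beta-1,$$
$$(\mathsf{ret},0)\mapsto(\mathsf{ret},0),\qquad(\mathsf{ret},\#)\mapsto(\mathsf{inc},\#).$$
This map is injective.

Start with the tape $\#0\cdots0$ and with the head on the first zero in state $\mathsf{inc}$. The machine repeatedly increments the number on the tape, whose least significant digit comes first. It visits all $\beta^{N-1}$ values and halts when the final carry reaches $\#$.

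Adding the transition $(\mathsf{inc},\#)\mapsto(\mathsf{ret},\#)$ keeps the map injective and makes the machine return to its initial configuration. Lemma 5 applies to both machines with $K=25(\beta+1)^2$.

(1) Take $N=3K^{12}$ players in $k=3K^3$ groups of size $g=K^9$. Then $L=12K^3$, and the condition on $n$ in Theorem 1(a) holds whenever $n\ge c'K^{12}$, for a constant $c'$. Choose the largest $\beta$ for which this is true. Then $N=\Theta(n)$ and $\beta=\Theta(n^{1/24})$, so $\beta^{N-1}=n^{\Omega(n)}$.

(2) Take $\beta=2$ and one group per type. Then $S=\mathcal O(N)$. Choose $N=\Theta(n^\varepsilon)$, divisible by 3, with $cS\le n^\varepsilon$, and apply Theorem 1(b).

(3) In a 2-edge-connected network we have $dist_G(u)<n^2\le\alpha$. So improving moves preserve 2-edge-connectivity and never increase the number of edges. The same is true in the swap version. A network with fewer than $2n$ edges is a multi-set of fewer than $2n$ ordered pairs of distinct agents. There are at most $(n(n-1)+1)^{2n}\le n^{4n}$ such multi-sets. ∎

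### 3.3 Hardness of Predicting Convergence

**Theorem 4.** *Fix $\varepsilon>0$ and a price $\alpha(n)\ge n^{5/6+\varepsilon}$ which is computable in time polynomial in $n$. It is PSPACE-hard to decide whether an NE can be reached by improving moves from a given 2-edge-connected network. This holds even for sparse networks from which all moves are forced. The problem is PSPACE-complete if $\alpha(n)\ge n^2$, and in the swap version.*

*Proof.* We may assume $\varepsilon\le1/6$. Take a language in PSPACE, decided by a one-tape Turing machine that always halts and uses polynomial space. Storing the direction of the last move in the state turns it into a machine as in Section 3.2. For a given input, choose a tape length $N\ge6$ which is polynomial in the input length, divisible by 3, and large enough for the computation.

Lemma 6 in the appendix gives a fixed reversible machine which halts exactly if the input is accepted. Apply Lemma 5 with one group per type, so that $S=\mathcal O(N)$. Then apply Theorem 1(b) with $n=\lceil(cS)^{1/\varepsilon}\rceil$. The resulting network is computable in polynomial time. All moves from it are forced, and they reach an NE exactly if the input is accepted.

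If $\alpha\ge n^2$, and in the swap version, the number of edges never grows. We can then guess a sequence of improving moves in polynomial space, and test the last network for stability by exhaustive search. Savitch's theorem gives membership in PSPACE. ∎

Since all moves are forced, the hardness also holds for best response dynamics, and for the question whether *every* sequence of improving moves converges.

## 4 Conclusion

For $\alpha\ge n^2$, preparing for a single edge failure raises the worst-case number of moves needed to reach an equilibrium from $\mathcal O(n^3)$ to $n^{\Theta(n)}$, taken over sparse initial networks from which one is reachable. The requirement of 2-edge-connectivity freezes most of the network, and the remaining agents can be made to play any game without ties.

Several cases remain open. Our results say nothing about prices below order $n^{5/6}$. For $\alpha<n^2$, improving moves may increase the number of edges, and we prove neither a matching upper bound nor membership in PSPACE. Finally, many agents in our networks own no edge. The swap version in which every agent owns at least two edges, proposed in [6], would need a different way of freezing the network.

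## A Appendix

The following is the Euler tour simulation of [11, 15]. We include the proof because we need it in our normal form, with rejection turned into a cycle.

**Lemma 6.** *Let $\mu$ be a machine with an accepting state that has no transitions. There is a reversible machine $\mu^*$, with the same alphabet and twice as many states, with the following property. If $\mu$ halts when started in a configuration $I$, then $\mu^*$ halts from $I$ exactly if $\mu$ accepts.*

*Proof.* For each state $q$, add a state $\bar q$ of opposite direction. For each pair $(q,b)\in Q\times\Sigma$, list its preimages under $\mu$ as $(p_1,a_1),\dots,(p_\ell,a_\ell)$, and put
$$\mu^*(\bar q,b)=(\bar p_1,a_1),\qquad\mu^*(p_j,a_j)=(\bar p_{j+1},a_{j+1})\ \ (j<\ell),\qquad\mu^*(p_\ell,a_\ell)=(q,b).$$
If $\ell=0$, put $\mu^*(\bar q,b)=(q,b)$ instead. If $\mu(p,a)$ is undefined and $p$ is not accepting, put $\mu^*(p,a)=(\bar p,a)$. No pair occurs twice as an image, so $\mu^*$ is reversible.

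For a configuration $J$ with state $q$ and head position $i$, let $\bar J$ have the same tape, state $\bar q$ and head position $i-\mathrm{dir}(q)$. Let $b$ be the symbol at that position. The preimages of $(q,b)$ correspond to the predecessors $J_1,\dots,J_\ell$ of $J$ under $\mu$. One step of $\mu^*$ takes $\bar J$ to $\bar J_1$, takes $J_j$ to $\bar J_{j+1}$ for $j<\ell$, and takes $J_\ell$ to $J$. If $\ell=0$, it takes $\bar J$ to $J$.

Let $R$ be the configuration in which $\mu$ halts from $I$. The configurations leading to $R$ form a finite tree with root $R$. By induction on the height, $\mu^*$ runs from $\bar J$ to $J$ through all configurations in the subtree of $J$. In particular, its run from $\bar R$ to $R$ contains $I$.

If $R$ is accepting, then $\mu^*$ halts there. Otherwise it steps from $R$ to $\bar R$ and cycles forever. ∎
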